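\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\bibpunct[, ]{[}{]}{,}{a}{}{,}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{A short proof of the convergence of forecast error moments\\ in the SUTSE model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the one-step-ahead forecast error of a Kalman filter that is run with incorrect noise covariances. Such a filter arises in the fast forecasting method of Yoshida and Hirose for the Seemingly Unrelated Time Series Equations (SUTSE) model. Their main theorem states that the mean of this error tends to zero and that its covariance matrix converges. Their proof, like the classical analysis of misspecified filters, rests on the convergence of the Riccati recursion and the stability of the limiting filter. We give a short, self-contained proof that needs neither. We write the error as a weighted sum of the observations, take a limit point of the weights, and apply the Pythagorean theorem. The assumptions of observability, controllability of the true model, and boundedness of matrix products are not required. The consistency of the sample covariance matrix follows from the same estimates.
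\end{abstract}

\section{Introduction}
State-space models are a standard tool for forecasting multivariate time series, and their forecasts are computed by the Kalman filter \citep{kalman}. The SUTSE model \citep{fh} links several univariate state-space models through correlated noise. Because filtering all the series jointly is expensive, \citet{yh} proposed to filter each series on its own and to recover the correlation afterwards from the one-step-ahead forecast errors $v_t'$. The method is justified by their Theorem~4.1, which states that $E(v_t')\to0$ and that the covariance matrix $V(v_t')$ converges. Their proof compares the misspecified filter with the correct one through seven lemmas. Two of these, on the geometric convergence of the Riccati recursion and the stability of the limiting filter, are quoted from \citet{cc}.

The shortest earlier route that we know of comes from the classical analysis of misspecified filters. The actual covariance of the state error obeys a linear recursion whose coefficients depend on the Kalman gain \citep{heffes,nishimura}, and its long-run behavior was studied by \citet{sb}. To conclude along this route, one shows that the Riccati recursion has a fixed point, that the corresponding filter is stable, and that the fixed point attracts every initial value \citep[Chapter 4]{am}. One then passes to the limit in the time-varying linear recursion. Thus the Riccati theory is still needed. Recently, \citet{rqm} replaced that theory by an analysis of the least-squares smoothing problem with a Lyapunov-like function. Their theorem concerns the noise-free error dynamics, so it gives the convergence of the mean but does not address the covariance.

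In this study, we prove the theorem by following the weights that $v_t'$ gives to the observations. These weights minimize a mean square under the model that the filter assumes. A limit point of the weights does asymptotically as well as the minimizers, so by the Pythagorean theorem it reproduces $v_t'$ up to a negligible error. Controllability carries this approximation over to the true model, where the moments of a sum with fixed weights can be read off. No fixed point, eigenvalue estimate, or product of time-varying matrices appears, and no convergence theorem of filtering or control is quoted.

The ingredients have a long history. Our expansion of a weighted sum is the duality between estimation and control of \citet{kalman}; see also \citet[Chapter 7]{astrom}. Bounding the optimal cost by one good control, and bounding the state by the cost over a finite window, are standard devices in optimization proofs of filter stability; see \citet{hh}, and \citet{mehta} for a recent account and an extension to hidden Markov models. We use the Cayley--Hamilton theorem as one does to put a state-space model into ARMA form \citep{akaike}. Linear prediction under a wrong covariance has been studied through a comparison of two inner products by \citet{cleveland} and \citet{stein}. Our contribution is to combine these ideas into a direct proof for the misspecified filter.

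Section 2 describes the model and the filter. Section 3 proves the convergence of the two moments, and Section 4 deduces the consistency of the covariance estimator. Section 5 concludes. The Appendix proves the three elementary lemmas and gives a milder assumption.

\section{SUTSE model and the fast method}
\subsection{SUTSE model}
The $d\times1$ observations $y_t$ and the $p\times1$ states $\alpha_t$ follow
\begin{equation}\label{model}
y_t=Z\alpha_t+\varepsilon_t,\qquad \alpha_{t+1}=T\alpha_t+\eta_t\qquad(t=1,2,\dots),
\end{equation}
where $\alpha_1\sim N(a_1,P_1)$, $\varepsilon_t\sim N(0,\Sigma_\varepsilon)$, and $\eta_t\sim N(0,\Sigma_\eta)$ are all independent. We call this the true model and write $E$ and $V$ for its expectation and covariance. In the SUTSE model $Z$ and $T$ are block diagonal, but we allow any constant matrices.

\subsection{Kalman filter with misspecified covariances}
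Given a vector $a_1'$ and covariance matrices $P_1'$, $\Sigma_\varepsilon'$, and $\Sigma_\eta'$, the filter is
\begin{equation}\label{filter}
\left\{
\begin{aligned}
v_t'&=y_t-Za_t', & F_t'&=ZP_t'Z^\top+\Sigma_\varepsilon',\\
a_{t+1}'&=Ta_t'+TK_t'v_t',\quad & P_{t+1}'&=TP_t'L_t'^{\top}T^\top+\Sigma_\eta',
\end{aligned}
\right.
\end{equation}
with $K_t':=P_t'Z^\top F_t'^{-1}$ and $L_t':=I_p-K_t'Z$. The fast method takes for $\Sigma_\varepsilon'$ and $\Sigma_\eta'$ the diagonal part of $\Sigma_\varepsilon$ and the block diagonal part of $\Sigma_\eta$. We assume no relation between the primed and unprimed parameters.

Subtracting $T^{t-1}a_1'$ from $\alpha_t$ and $a_t'$, and $ZT^{t-1}a_1'$ from $y_t$, preserves \eqref{model}, \eqref{filter}, and $v_t'$. It only replaces $a_1$ by $a_1-a_1'$ and $a_1'$ by $0$. Hence we take $a_1'=0$ from now on. The \emph{working model} is \eqref{model} with $(0,P_1',\Sigma_\varepsilon',\Sigma_\eta')$ in place of $(a_1,P_1,\Sigma_\varepsilon,\Sigma_\eta)$, and $E'$ denotes its expectation.

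\section{Convergence of $E(v_t')$ and $V(v_t')$}
Throughout, $\|\cdot\|$ is the Frobenius norm, and inequalities between symmetric matrices refer to the positive semidefinite order.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item[(1)] $\Sigma_\varepsilon'>0$.
\item[(2)] $\Sigma_\eta'=R'Q'R'^{\top}$ with $Q'>0$ and $\rank(R',TR',\dots,T^{p-1}R')=p$.
\end{enumerate}
\end{assumption}

Condition (2) is the controllability of the working model. Both conditions are part of Assumption 4.1 of \citet{yh}. That assumption also requires $\Sigma_\varepsilon>0$, observability, controllability of the true model, and a uniform bound on products of the matrices $TL_t'$. The following theorem therefore contains their Theorem 4.1.

\begin{theorem}\label{main}
Under Assumption \ref{ass}, there is a matrix $V_{v'}$ such that
\[
E(v_t')\to0,\qquad V(v_t')\to V_{v'}\qquad(t\to\infty).
\]
\end{theorem}

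The proof uses some notation and three lemmas. For a sequence $H=(H_0,H_1,\dots)$ of nonrandom $d\times d$ weights, define
\[
u_t(H):=\sum_{k=0}^{t-1}H_ky_{t-k},\qquad J_t(H):=E'\|u_t(H)\|^2.
\]
We also associate with $H$ the $d\times p$ matrices $X_k$ and the nonnegative numbers $c_k(H)$ given by
\begin{equation}\label{dual}
X_0:=0,\qquad X_{k+1}:=X_kT+H_kZ,\qquad
c_k(H):=\tr\bigl(H_k\Sigma_\varepsilon'H_k^\top+X_k\Sigma_\eta'X_k^\top\bigr).
\end{equation}

\begin{lemma}\label{proj}
Under Assumption \ref{ass}(1), $v_t'=u_t(H^{(t)})$ for weights with $H^{(t)}_0=I_d$ and $H_k^{(t)}=0$ for $k\ge t$. Moreover, $E'(v_t'y_s^\top)=0$ for $s<t$.
\end{lemma}

\begin{lemma}\label{expand}
For all $H$ and $t$,
\[
u_t(H)=\sum_{k=0}^{t-1}\bigl(H_k\varepsilon_{t-k}+X_k\eta_{t-k}\bigr)+X_t\alpha_1.
\]
\end{lemma}

\begin{lemma}\label{bound}
Under Assumption \ref{ass}, there is a constant $M$ such that, for all $H$ and $t$,
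\[
\sum_{k=0}^{t-1}\bigl(\|H_k\|^2+\|X_{k+1}\|^2\bigr)\le M\sum_{k=0}^{t-1}c_k(H).
\]
\end{lemma}

Lemma \ref{proj} is the usual projection property of the Kalman filter, Lemma \ref{expand} is a telescoping sum, and Lemma \ref{bound} expresses the rank condition as an inequality. All three are proved in Appendix \ref{app:lem}.

\begin{proof}[Proof of Theorem \ref{main}]
First, we compare the two models. The terms in Lemma \ref{expand} are independent, so
\begin{equation}\label{cost}
J_t(H)=\sum_{k=0}^{t-1}c_k(H)+\tr(X_tP_1'X_t^\top).
\end{equation}
The same formula with $\Sigma_\varepsilon$, $\Sigma_\eta$, $P_1+a_1a_1^\top$ in place of $\Sigma_\varepsilon'$, $\Sigma_\eta'$, $P_1'$ gives $E\|u_t(H)\|^2$. This quantity is thus at most a constant times the left-hand side in Lemma \ref{bound}. Hence there is a constant $M_1$ such that
\begin{equation}\label{compare}
E\|u_t(H)\|^2\le M_1J_t(H)\qquad\text{for all $H$ and $t$.}
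\end{equation}

Next, we bound $f_t:=J_t(H^{(t)})=E'\|v_t'\|^2$. If $H_0=I_d$, then $u_t(H-H^{(t)})$ involves only $y_1,\dots,y_{t-1}$. Lemma \ref{proj} therefore gives the Pythagorean identity
\begin{equation}\label{pyth}
J_t(H)=f_t+J_t(H-H^{(t)}).
\end{equation}
Write $\det(zI_p-T)=\sum_{k=0}^pb_kz^{p-k}$, and take $H_k=b_kI_d$ for $k\le p$ and $H_k=0$ for $k>p$. Then $H_0=I_d$, and $X_{p+1}=Z\sum_{k=0}^pb_kT^{p-k}=0$ by the Cayley--Hamilton theorem. Thus $X_k=0$ for all $k>p$, and $J_t(H)$ is constant for $t>p$. By \eqref{pyth}, the sequence $f_t$ is bounded.

Now let $f:=\liminf_t f_t$. Lemma \ref{bound} and \eqref{cost} give $\|H_k^{(t)}\|^2\le Mf_t$ for all $k$ and $t$. By diagonal extraction, there is a subsequence $t_n$ along which $f_{t_n}\to f$ and each $H_k^{(t_n)}$ has a limit $H_k^*$. Clearly $H_0^*=I_d$. Let $X_k^*$ be associated with $H^*$ by \eqref{dual}. Since $c_k$ is a continuous function of $H_0,\dots,H_k$, we have, for every $m$,
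\[
\sum_{k=0}^{m}c_k(H^*)=\lim_{n\to\infty}\sum_{k=0}^{m}c_k(H^{(t_n)})\le f.
\]
By Lemma \ref{bound}, the sequences $H_k^*$ and $X_k^*$ are square summable. In particular $X_t^*\to0$, so \eqref{cost} gives $\limsup_tJ_t(H^*)\le f=\liminf_tf_t$. It follows from \eqref{compare} and \eqref{pyth} that, along the whole sequence,
\begin{equation}\label{approx}
0\le E\|u_t(H^*)-v_t'\|^2\le M_1\{J_t(H^*)-f_t\}\to0.
\end{equation}

Finally, Lemma \ref{expand} and square summability give $E(u_t(H^*))=X_t^*a_1\to0$ and
\begin{equation}\label{limit}
V(u_t(H^*))\to V_{v'}:=\sum_{k=0}^\infty\bigl(H_k^*\Sigma_\varepsilon H_k^{*\top}+X_k^*\Sigma_\eta X_k^{*\top}\bigr).
\end{equation}
By \eqref{approx} and the Cauchy--Schwarz inequality, $E(v_t')$ and $V(v_t')$ have the same limits.
\end{proof}

\section{Consistency}
Fix $n_0\ge1$ and put $N:=n-n_0+1$. The fast method estimates $V_{v'}$ by
\[
\hat V_{v'}:=\frac1N\sum_{t=n_0}^nv_t'v_t'^{\top}.
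\]
\citet[Section 5]{yh} prove its consistency by estimating the autocovariances of $v_t'$ at every lag. Inequality \eqref{compare} gives their result without these estimates.

\begin{theorem}\label{cons}
Under Assumption \ref{ass}, $E(\hat V_{v'})\to V_{v'}$, and each entry satisfies $V(\hat V_{v'}(i,j))=O(1/n)$. Hence $\hat V_{v'}\to V_{v'}$ in mean square and in probability.
\end{theorem}

\begin{proof}
The first claim follows from Theorem \ref{main} by averaging. Stack $v_{n_0}',\dots,v_n'$ into a normal vector $w$, with true mean $\mu$ and covariance $\Gamma$. For any nonrandom vector $b$, the scalar $b^\top w$ is the first component of $u_n(H)$ for some weights whose other rows vanish. By Lemma \ref{proj}, the errors $v_t'$ are mutually orthogonal under $E'$. Therefore \eqref{compare} yields
\[
E\{(b^\top w)^2\}\le M_1E'\{(b^\top w)^2\}\le C\|b\|^2,\qquad C:=M_1\sup_tf_t<\infty.
\]
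This says that $\Gamma+\mu\mu^\top\le CI$, so $\Gamma\le CI$ and $\|\mu\|^2\le C$. We can write $N\hat V_{v'}(i,j)=w^\top Aw$ with $A$ symmetric and $\|A\|^2\le N$. The variance formula for a quadratic form in a normal vector \citep[Chapter 2]{searle} now gives
\[
V(w^\top Aw)=2\tr(A\Gamma A\Gamma)+4\mu^\top A\Gamma A\mu\le6C^2\|A\|^2.
\]
Thus $V(\hat V_{v'}(i,j))\le6C^2/N$.
\end{proof}

\section{Concluding remarks}
We derived the convergence of the forecast error moments, and the consistency of their estimator, from the projection property of the filter and one finite-dimensional inequality. Normality was needed only for the variance formula in Section 4. Since $H_0^*=I_d$, formula \eqref{limit} also shows that $V_{v'}\ge\Sigma_\varepsilon$. When $\Sigma_\varepsilon>0$, the principal submatrices of $\hat V_{v'}$ that the fast method inverts thus have nonsingular limits.

The argument applies even when the Riccati recursion diverges, as it does for $Z=(1,1)$, $T=\Sigma_\eta'=I_2$, and $P_1'=0$. On the other hand, it gives no rate in Theorem \ref{main}. The original theorem states none, although the Riccati approach yields a geometric rate. The case of time-varying $Z$ and $T$, raised by \citet{yh}, is not treated here.

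\section*{Appendix}
\appendix
\section{Proof of lemmas}\label{app:lem}

\begin{proof}[Proof of Lemma \ref{proj}]
Since $a_1'=0$ and the gains are nonrandom, $a_t'$ is a linear function of $y_1,\dots,y_{t-1}$. This gives the first claim. For the second, we recall the standard induction. Under $E'$, suppose that $e_t:=\alpha_t-a_t'$ has second moment $P_t'$ and is orthogonal to $y_1,\dots,y_{t-1}$, as is true for $t=1$. Then $v_t'=Ze_t+\varepsilon_t$ is orthogonal to $y_1,\dots,y_{t-1}$, and
\[
E'(v_t'v_t'^{\top})=F_t'>0,\qquad E'(e_tv_t'^{\top})=P_t'Z^\top=K_t'F_t'.
\]
So $e_t-K_t'v_t'$ is orthogonal to $y_1,\dots,y_{t-1}$ and $v_t'$, hence to $y_t$, and its second moment is $P_t'L_t'^{\top}$. The identity $e_{t+1}=T(e_t-K_t'v_t')+\eta_t$ completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma \ref{expand}]
By \eqref{model} and $H_kZ=X_{k+1}-X_kT$,
\[
H_ky_{t-k}=H_k\varepsilon_{t-k}+X_k\eta_{t-k}+\bigl(X_{k+1}\alpha_{t-k}-X_k\alpha_{t-k+1}\bigr).
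\]
Sum over $k=0,\dots,t-1$ and use $X_0=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{bound}]
Set $H_k$, $X_k$, and $c_k$ equal to zero for $k<0$, so that \eqref{dual} holds for every integer $k$. Through the recursion, regard $c_m+\dots+c_{m+p-1}$ as a quadratic form in the free variables $(X_m,H_m,\dots,H_{m+p-1})$. Its coefficients do not depend on $m$.

This form is positive definite. Indeed, if it vanishes, then $H_m=\dots=H_{m+p-1}=0$ by Assumption \ref{ass}(1). Hence $X_mT^iR'=X_{m+i}R'=0$ for $0\le i<p$, and $X_m=0$ by Assumption \ref{ass}(2).

The matrices $H_{m+p-1}$ and $X_{m+p}$ are fixed linear functions of the same variables. Writing $k=m+p-1$, we therefore have
\[
\|H_k\|^2+\|X_{k+1}\|^2\le M_0(c_{k-p+1}+\dots+c_k)
\]
with $M_0$ independent of $k$ and $H$. Summing over $k=0,\dots,t-1$ proves the lemma with $M=pM_0$.
\end{proof}

\section{A milder assumption}
The rank condition was used only in Lemma \ref{bound}. It can be replaced by stabilizability: for some matrix $G$, the spectral radius of $S:=T-R'G$ is less than one. To see this, put $W_k:=X_kR'G+H_kZ$. Since $\Sigma_\varepsilon'>0$ and $Q'>0$, both $\|H_k\|^2$ and $\|W_k\|^2$ are at most a constant times $c_k(H)$. Moreover, $X_{k+1}=X_kS+W_k=\sum_{i=0}^kW_{k-i}S^i$, so the triangle inequality gives
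\[
\Bigl(\sum_{k=0}^{t-1}\|X_{k+1}\|^2\Bigr)^{1/2}\le\Bigl(\sum_{i=0}^\infty\|S^i\|\Bigr)\Bigl(\sum_{k=0}^{t-1}\|W_k\|^2\Bigr)^{1/2}.
\]
The first factor on the right is finite. Thus Lemma \ref{bound} holds, and with it Theorems \ref{main} and \ref{cons}.

\end{document}
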